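# The minimax error of before-and-after AI surrogates under smooth risk and balanced baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

Dean et al. (2026) estimate a treatment effect by scoring each treated patient with an AI risk model before and after treatment. We determine how accurate any estimator can be in this design. We assume their identifying conditions and a common baseline distribution for $n$ treated and $N\ge n$ untreated patients. We take the risks to be $\beta$-Hölder functions of a $d$-dimensional measurement, with $\beta>1$ and $d\ge3$. For $\beta\ne d/2$ we find the minimax error up to constants. The rate covers all sample sizes $n\le N$, treatment sizes, slope errors of a pretrained model, and degrees of failure of their two sequential assumptions.

Those two assumptions are unnecessary for identification, but they change the rate. Suppose they hold exactly and the untreated follow-up measurement has a density bounded below. As $n\to\infty$, the effect of a treatment that moves the measurement by at most $h$ can be estimated with error $o(h)$ if and only if $h\gg n^{-1/2}N^{-\beta/d}$, even though outcomes are noisy. The lower bound survives a perfect post-treatment model and access to every treated outcome. Finally, retraining makes the plain before-and-after average rate-optimal when $\beta<d/2$. When $\beta>d/2$, that average can be polynomially suboptimal however the model is trained.

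## 1 Introduction

Many treatment effects that matter for drug safety are small, and the cohorts available to study them are often small too. Consider a cancer therapy that slightly raises the risk of heart failure. Counting events among $n$ treated patients cannot resolve a change in risk much below $n^{-1/2}$. Dean et al. (2026), henceforth DNBTA, propose to compare AI predictions from electrocardiograms (ECGs) taken before and after the therapy. Each patient then serves as their own control, which suggests that much smaller effects might be visible.

Their results leave this possibility open. Their first estimator averages the change in prediction, and is valid if the model's errors at the two visits cancel. Their second removes that assumption by prediction-powered inference (Angelopoulos et al., 2023). The correction is an independent average of at most $n$ outcome residuals. Its standard error is therefore at least of order $n^{-1/2}$ whenever risks are bounded away from zero and one, however good the model is.

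We find the limit of the design when risk is smooth and the two cohorts have the same baseline distribution. The starting point is a pair of assumptions that DNBTA place on the untreated data. Together they say that a patient's true risk is the same at both visits. Every untreated pair of ECGs then supplies a noiseless equation for the risk model, without any outcome being observed. We use these equations to make the model's errors cancel, and construct examples showing that no method uses them better. The upper bound holds in every dimension. The matching lower bound needs $d\ge3$, and a logarithmic gap remains at $\beta=d/2$.

## 2 Problem Setup

### 2.1 Mathematical Notation

Write $X$ and $X'$ for the measurements at $t^{pre}$ and $t^{post}$, both in $\Omega=[0,1]^d$. Write $Y\in\{0,1\}$ for the outcome at $t^{end}$. The dataset $\mathcal D_{train}$ contains $N$ independent untreated triples $(X,X',Y)$ with law $P$. An independent dataset $\mathcal D_{obs}$ contains $n$ independent treated pairs $(X,X')$ with law $Q$. Throughout, $2\le n\le N$.

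The risk functions at the two prediction horizons are
$$\mu_0(x)=\mathbb E_P[Y\mid X=x],\qquad \mu_1(x')=\mathbb E_P[Y\mid X'=x'].$$
We take DNBTA's assumptions of consistency, positivity, comparability and surrogacy as given. Comparability makes $\mathbb E_Q\mu_0(X)$ the mean untreated outcome of the treated cohort. Surrogacy makes $\mathbb E_Q\mu_1(X')$ its mean treated outcome. The average treatment effect on the treated is therefore
$$\tau=\mathbb E_Q[\mu_1(X')-\mu_0(X)].$$

Fix $\beta>1$ and let $\ell=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the largest of the supremum norms of the partial derivatives of orders $0,\dots,\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Put $\mathcal H=\{f:\|f\|_\beta\le1\}$. We write $\operatorname{Lip}$ for the Euclidean Lipschitz constant, which is at most $\sqrt d$ on $\mathcal H$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $d$ and $\beta$.

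### 2.2 What the Sequential Assumptions Imply

DNBTA make two further assumptions, which they check in the untreated population:

- *Markov covariate sufficiency* (their Assumption 3) gives $Y\perp X\mid X'$.
- *Counterfactual baseline sufficiency* (their Assumption 4) gives $Y\perp X'\mid X$.

Neither was needed to identify $\tau$. Together they give
$$\mu_0(X)=\mathbb E_P[Y\mid X,X']=\mu_1(X')\qquad P\text{-almost surely}.\tag{1}$$
An untreated patient's ECG may change a great deal between visits, but the risk it encodes is conserved.

There is also an approximate version. Let $g_0$ and $g_1$ be the reductions in optimal mean squared prediction error when the other measurement is added to $X$ and to $X'$, respectively. The triangle inequality gives
$$\|\mu_1(X')-\mu_0(X)\|_{L_2(P)}\le\sqrt{g_0}+\sqrt{g_1}.\tag{2}$$

## 3 Minimax Error with Before-and-after AI Surrogates

For $t>0$ define
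$$r_N(t)=\begin{cases}N^{-\beta/d},&\beta<d/2,\\ N^{-1/2}\log(2+t\sqrt N),&\beta=d/2,\\ N^{-1/2}\,t^{\,1-d/(2\beta)},&\beta>d/2.\end{cases}$$
Let $\mathcal R=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|$. The supremum is over all instances satisfying Assumptions A–E below, with parameters $h\in(0,1]$ and $s,\lambda\in[0,1]$. The estimator may use both datasets, the pretrained model and these parameters.

**Proposition 1** (Minimax Error). Let $d\ge3$, $\beta>1$ and $2\le n\le N$. If $\beta\ne d/2$, then
$$\mathcal R\asymp\min\left\{h,\ \ \lambda h+\frac{s+h+r_N(h\sqrt n)}{\sqrt n}\right\}.\tag{3}$$
The smallest worst-case expected length of a uniformly valid 95% confidence interval has the same order. If $\beta=d/2$, the upper bounds hold as written and the lower bounds hold with the logarithm deleted.

#### Standard Assumptions

**Assumption A** (Balanced Baselines and Positivity). $X$ has the same law under $P$ and $Q$. The law of $X'$ under $Q$ is absolutely continuous with respect to its law under $P$.

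DNBTA also assume balanced baselines for their main corrected estimator. The common law is unknown and need not have a density.

**Assumption B** (Smoothness). $\mu_0,\mu_1\in\mathcal H$.

#### Assumption on Training Data

**Assumption C** (Drift). $\mathbb E_P[(\mu_1(X')-\mu_0(X))^2]\le s^2$.

By (1), DNBTA's assumptions give $s=0$. The value $s=1$ imposes no restriction.

#### Assumptions on the Treatment and the AI Model

**Assumption D** (Treatment Size). There is a triple $(X,X^0,X^1)$ such that $(X,X^0)$ is distributed as an untreated pair, $(X,X^1)\sim Q$, and $\mathbb E|X^1-X^0|^2\le h^2$.

One may think of $X^0$ and $X^1$ as the potential follow-up ECGs. The displacement may be random and may vary arbitrarily between patients. Since $\mathbb E\mu_0(X)=\mathbb E_PY=\mathbb E\mu_1(X^0)$, we have
$$\tau=\mathbb E[\mu_1(X^1)-\mu_1(X^0)],\qquad|\tau|\le\sqrt d\,h.\tag{4}$$
Reporting zero thus has error $O(h)$. The question is when one can achieve $o(h)$.

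**Assumption E** (Slope Error). We are given a fixed model $\tilde\mu$ with $\operatorname{Lip}(\tilde\mu-\mu_1)\le\lambda$.

No model of $\mu_0$ is supplied. Proposition 4 below dispenses with $\tilde\mu$ as well.

The term $\lambda h$ in (3) is the cost of an imperfect model. The remaining terms cannot be removed by a better post-treatment model or by following treated patients to their endpoints.

**Proposition 2** (Lower Bound with Full Follow-up). Let $d\ge3$. The lower bounds of Proposition 1 with $\lambda=0$ hold even if every treated outcome is observed and all of the following are known:

1. $\mu_1(x)=1/4+x_1/2$.
2. The treated and untreated densities of $X'$ are within a factor of three of each other.
3. Markov covariate sufficiency holds exactly. If $s=0$, so does counterfactual baseline sufficiency.

Appendix B gives the construction. The untreated measurement changes by a random smooth function of the baseline, and treatment adds a much smaller shift. We show that this shift can be absorbed into the random function at every treated patient, without changing its value at any untreated patient and without appreciably changing its distribution. For $\beta>d/2$, the hardest treatments act on a rare subgroup.

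## 4 Estimation and Inference of Small Treatment Effects

The estimator first tunes the model so that its predictions agree across untreated visits. With $m=\lfloor N/2\rfloor$, use the first $m$ untreated pairs to choose
$$(\hat u,\hat v)\in\arg\min\Big\{\sum_{j=1}^m\big(v(X_j')-u(X_j)\big)^2:\ u,v\in\mathcal H,\ \operatorname{Lip}(v-\tilde\mu)\le\lambda\Big\}.\tag{5}$$
The feasible set is compact in the supremum norm and contains $(\mu_0,\mu_1)$, so a measurable minimizer exists. The slope constraint keeps the tuned model responsive to changes in risk.

Next, let $\psi_t(z)=\max\{-t,\min\{z,t\}\}$ clip its argument at level $t$. Compare the treated patients, indexed by $i$, with the remaining untreated patients, indexed by $j$:
$$\hat\tau_t=\frac1n\sum_{i=1}^n\psi_t\big(\hat v(X_i')-\hat u(X_i)\big)-\frac1{N-m}\sum_{j=m+1}^N\psi_t\big(\hat v(X_j')-\hat u(X_j)\big).\tag{6}$$
Neither step uses an outcome. At $t=2$ nothing is clipped.

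**Proposition 3** (Upper Bound). Under Assumptions A–E, for every $d\ge1$, $\beta>1$ and $t\in(0,2]$,
$$\mathbb E|\hat\tau_t-\tau|\le2\lambda h+C\big(s+h+r_N(t)\big)\Big(\frac1{\sqrt n}+\frac ht\,\mathbf 1\{t<2\}\Big).$$

The proof is in Appendix C. Taking $t=\min\{2,h\sqrt n\}$, or reporting zero when that has the smaller bound, gives the upper bound in (3). Markov's inequality turns this into a confidence interval of the same order.

When no pretrained model is available, untreated outcomes can supply one. They only have to determine the slope of $\mu_1$ consistently, however small the effect is.

**Proposition 4** (Smallest Measurable Treatment). Let $d\ge3$ and $\beta>1$. Assume A–D, with no pretrained model, and suppose that $X'$ has a density of at least $1/2$ on $\Omega$ under $P$. Let $n\to\infty$, with $N\ge n$, $h$ and $s$ depending on $n$. The minimax error is $o(h)$ if and only if
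$$\frac{h\sqrt n}{s+N^{-\beta/d}}\longrightarrow\infty.$$

Under Markov covariate sufficiency alone, the threshold for $h$ is $n^{-1/2}$. Adding counterfactual baseline sufficiency lowers it to $n^{-1/2}N^{-\beta/d}$.

## 5 Limits of the Plain Before-and-after Average

Call an estimator *plain* if it has the form
$$\frac1n\sum_{i=1}^n\big(v(X_i')-u(X_i)\big),$$
where the bounded measurable functions $u,v$ are trained in any way from $\mathcal D_{train}$ and $\tilde\mu$. This is DNBTA's uncorrected estimator with an arbitrary model.

**Proposition 5** (When Retraining Suffices). Let $d\ge3$ and assume A–E.

1. If $1<\beta<d/2$, a plain estimator attains the rate (3).
2. For every $\beta>1$, every plain estimator has worst-case error at least $c\min\{h,1/N\}$. This holds even when $\lambda=0$ and both sequential assumptions hold exactly.

To see the gap, take $\beta>d/2$, $n=N$, $s=\lambda=0$ and $h=1/N$. The minimax error is then of order $N^{-3/2+d/(4\beta)}$. Every plain estimator has error at least $c/N$, the same order as reporting zero. The proof is in Appendix D.

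## 6 Discussion

Work on surrogate indices (Athey et al., 2025) has studied optimality through asymptotic variance at the root-$n$ scale (Chen and Ritzwoller, 2023; Hung and Chen, 2026). For small treatments, the before-and-after design can operate below that scale. The gain comes from conservation of risk, and it decreases as the drift $s$ grows. By (2), the drift is controlled by the model comparisons that DNBTA already propose, if they are scored by squared error.

Several restrictions matter. Surrogacy and comparability remain untestable premises, and we do not treat unequal baseline distributions. The factor $N^{-\beta/d}$ offers little when the dimension is large relative to the smoothness. Our estimator uses $\beta$ and $\lambda$, and its clipping level uses $h$. The program (5) is convex but infinite-dimensional, and we have not evaluated an implementation. We leave open the logarithm at $\beta=d/2$ and the lower bound for $d\le2$.

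## Appendix A. Connection to Multi-view Learning and Monte Carlo Integration

Equation (1) is an instance of double Markovity (Csiszár and Körner, 2011, Exercise 16.25). Making two predictors agree on unlabeled pairs is the idea of co-training (Blum and Mitchell, 1998). Sridharan and Kakade (2008) study prediction under approximate versions of the same two conditional independences. The use of $\hat u$ in (6) is a sample-split regression adjustment, as in Wager et al. (2016).

The closest rates come from integration. Bakhvalov (1959) found the rate $N^{-1/2-\beta/d}$ for randomized integration of a smooth function from $N$ exact evaluations. Blanchet et al. (2023) treat small observation noise, and use truncation for moments of Sobolev functions. Zhang et al. (2025) treat covariate shift. Gao and Han (2020) track the noise level in the estimation of heterogeneous effects.

Our problem differs from integration in three ways.

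- The risk functions are never evaluated exactly. Only an equation between two unknown functions is observed.
- The hidden function in the lower bound must be much larger than the treatment, so both cohorts must share it. The usual prior with one random sign per cell then fails, because a treated and an untreated patient in the same cell can reveal the effect exactly.
- For $\beta>d/2$, the rate contains a fractional power of the treatment size.

## Appendix B. Lower Bound Proofs

### B.1 Two tools

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Chapter 2). Suppose that $\tau\equiv\tau_0$ under one prior on instances and $\tau\equiv\tau_1$ under another. Suppose also that the resulting laws of the data have total variation distance $\mathrm{TV}\le1/2$. Then
$$\mathbb E_0|\hat\tau-\tau_0|+\mathbb E_1|\hat\tau-\tau_1|\ge|\tau_1-\tau_0|/2.$$
Moreover, under the first prior, a uniformly valid 95% interval contains both values with probability at least $0.4$. It therefore suffices to construct such priors with a large *gap* $|\tau_1-\tau_0|$.

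Let $\Pi$ be the mean-zero law with density $\cos^2(\pi x/2)$ on $[-1,1]$. If $\omega$ is a sequence of independent $\Pi$ variables and $\nu$ is a fixed, finitely supported sequence, then
$$\mathrm{TV}(\omega,\omega+\nu)\le2|\nu|_2.\tag{7}$$
Indeed, the square root of the density is absolutely continuous on $\mathbb R$, and its derivative has squared $L_2$ norm $\pi^2/4$. A shift by $\nu_k$ thus has squared Hellinger distance at most $\pi^2\nu_k^2/4$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation.

### B.2 Proof of Proposition 2

**The random function.** Fix $p\in[1/(2n),1/2]$ and put $b=1/\lceil(pN)^{1/d}\rceil$. Since $pN\ge1/2$, we have $b\asymp(pN)^{-1/d}$. Also $pNb^d\le1$.

Partition $\Omega$ into cubes of side $b$ with centers $z$. Fix a smooth function $w$ that equals one on $[-1/2,1/2]^d$ and vanishes outside $[-1,1]^d$. With independent $\theta_{z,\gamma}\sim\Pi$ and a small constant $\kappa\in(0,1]$, set
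$$f_\theta(x)=\kappa b^\beta\sum_z\sum_{\gamma\in\mathbb N_0^d}\theta_{z,\gamma}\;w\Big(\frac{x-z}b\Big)\Big(\frac{x-z}{2b}\Big)^\gamma.$$

The derivatives of $w(y)(y/2)^\gamma$ up to order $\ell+1$ are bounded by $C(1+|\gamma|)^{\ell+1}2^{-|\gamma|}$, which is summable over $\gamma$. At most $3^d$ windows overlap at any point. Hence the derivatives of $f_\theta$ of order $k\le\ell+1$ are bounded by $C\kappa b^{\beta-k}$. To bound the Hölder quotient, use $k=\ell$ at distances above $b$ and $k=\ell+1$ at smaller distances. This gives $\|f_\theta\|_\beta\le C\kappa$ for every $\theta$.

**The instances.** Let $\Omega_+=\{x\in\Omega:x_2>1/2\}$. In both cohorts, let $X$ have density $2p$ on $\Omega_+$ and $2(1-p)$ elsewhere. Fix a nonzero smooth $\chi:\Omega\to[0,1]$ with compact support in the interior of $\Omega_+$.

Give each patient independent variables $\xi,\zeta\sim\Pi$. Writing $e_k$ for the $k$th unit vector, define, for $0\le\eta\le\kappa$,
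$$X^0=X+\chi(X)\{f_\theta(X)+\kappa s\xi\}e_1,\qquad X^1=X^0+\chi(X)\{\eta+\kappa h\zeta\}e_1.$$
Given these variables, let $Y(a)$ be Bernoulli with mean $\mu_1(X^a)$, where $\mu_1(x)=\tilde\mu(x)=1/4+x_1/2$. Comparability, surrogacy and Markov covariate sufficiency hold by construction. If $s=0$, then $X^0$ is a function of $X$, so baseline sufficiency holds too.

For fixed $\xi,\zeta$, each map $X\mapsto X^a$ has the form $x\mapsto x+F(x)e_1$, with $F$ supported inside $\Omega_+$. Choose $\kappa$ so that always $\|F\|_\beta\le1/2$. The map is then increasing along each line parallel to $e_1$ and fixes that line's endpoints. It is a bijection of $\Omega_+$ with Jacobian in $[1/2,3/2]$. The densities of $X^0$ and $X^1$ therefore lie between $2/3$ and $2$ times that of $X$. This proves Assumption A and the factor of three.

Next, $\mu_0=\mu_1+\chi f_\theta/2$ has Hölder norm at most $3/4+1/4$, which gives Assumption B. The bound $|\mu_1(X^0)-\mu_0(X)|\le s$ gives Assumption C. Assumption E holds with $\lambda=0$. Finally,
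$$\mathbb E|X^1-X^0|^2\le p(\eta^2+h^2),\qquad\tau=p\eta\int\chi.\tag{8}$$
Assumption D thus holds whenever $p\eta^2\le h^2/2$.

**Hiding the effect.** We compare the prior with shift $\eta$ to the prior with shift zero. Condition on all baseline measurements, whose law is the same under both. Let $I$ be the set of treated patients in $\Omega_+$. For each patient $j$ of either cohort with $X_j\in\Omega_+$, put
$$V_j=f_\theta(X_j)+\kappa s\xi_j+\mathbf 1\{j\in I\}(\eta+\kappa h\zeta_j).$$
All follow-up measurements and outcomes are generated from the baselines and $V$ by a rule involving neither $\eta$ nor $\theta$.

We can write $V=A\omega+\eta\mathbf 1_I$, where $\omega=(\theta,\xi,\zeta)$ and $A$ is linear. By (7), any finitely supported solution of $A\nu=\eta\mathbf 1_I$ bounds the conditional total variation by $2|\nu|_2$. Shifting only the $\zeta_i$, $i\in I$, gives a solution of norm $\eta\sqrt{|I|}/(\kappa h)$. If $s>0$, shifting only the $\xi_i$ gives one of norm $\eta\sqrt{|I|}/(\kappa s)$.

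We construct a third solution by shifting only $\theta$. Fix $i\in I$, let $z$ be the center of its cube, and use the coordinates $y=(x-z)/b$. Let $S_i$ consist of the other patients $j$, from either cohort, with $X_j\in\Omega_+$ and $y_j\in[-1,1]^d$. The baselines are almost surely distinct, so we may define
$$L_i(x)=w(y)\prod_{j\in S_i}\frac{\langle y-y_j,\,y_i-y_j\rangle}{|y_i-y_j|^2}.$$
This function equals one at $X_i$ and zero at every other baseline in $\Omega_+$.

Expand the product in the monomials $(y/2)^\gamma$. Let $\alpha_i$ be the coefficient vector, placed in the block of $\theta$ indexed by $z$. Then $\nu=\eta\sum_{i\in I}\alpha_i/(\kappa b^\beta)$ solves $A\nu=\eta\mathbf 1_I$.

The coefficients of the $j$th factor have $\ell_1$ norm at most $3\sqrt d/|y_i-y_j|$, and this norm is submultiplicative. Different cubes use different blocks. The cube of $i$ contains at most $1+|S_i|\le2^{|S_i|}$ members of $I$. Applying Cauchy–Schwarz within each cube gives
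$$\Big|\sum_{i\in I}\alpha_i\Big|_2^2\le\sum_{i\in I}\ \prod_{j\in S_i}\frac{18d}{|y_i-y_j|^2}.$$

Given $X_i$, the other baselines are independent. On the region defining $S_i$, each $y_j$ has density $2pb^d$. The conditional expectation of the product is therefore at most
$$\Big(1+36d\,pb^d\int_{|y|\le2\sqrt d}|y|^{-2}\,dy\Big)^{2N}\le\exp(CpNb^d)\le C.$$
The integral is finite because $d\ge3$. Since $\mathbb E|I|=pn$, we obtain $\mathbb E|\sum_i\alpha_i|_2^2\le Cpn$.

Put $M=\max\{s,h,b^\beta\}\le1$ and use the corresponding solution. Averaging over the baselines yields
$$\mathrm{TV}\le C\eta\sqrt{pn}/M.$$
Choose $\eta=c_1p^{-1/2}\min\{h,M/\sqrt n\}$ with a small constant $c_1$. Then $\mathrm{TV}\le1/2$, $p\eta^2\le h^2/2$, and $\eta\le c_1\sqrt2\le\kappa$. By (8), the gap is at least
$$c\sqrt p\,\min\Big\{h,\ \frac{s+h+(pN)^{-\beta/d}}{\sqrt n}\Big\}.\tag{9}$$

**Choosing the subgroup.** Taking $p=1/2$ gives a gap of at least
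$$c\min\Big\{h,\ \frac{s+h+N^{-\beta/d}}{\sqrt n}\Big\}.\tag{10}$$
This proves the claim for $\beta\le d/2$.

For $\beta>d/2$, put $q=(h\sqrt n)^{-d/\beta}/N$, so that $r_N(h\sqrt n)/\sqrt n=h\sqrt q$. We also need a gap of order $h\min\{1,\sqrt q\}$.

- If $q>1$, then $N^{-\beta/d}>h\sqrt n$, and (10) is at least $ch$.
- If $q<1/n$, then (10) is at least $ch/\sqrt n\ge ch\sqrt q$.
- Otherwise take $p=q/2$. Then $(pN)^{-\beta/d}\ge h\sqrt n$, and (9) is at least $ch\sqrt q$.

The larger of this gap and (10) has the required order. $\square$

### B.3 The lower bound in Proposition 1

It remains to produce a gap of order $\lambda h$. Let $x^-=e_1/2$ and $x^+=(1+h)e_1/2$. The baseline equals $x^+$ with probability $1/(2N)$ and $x^-$ otherwise. Untreated patients have $X'=X$, and treated patients have $X'=x^+$. Take $\tilde\mu\equiv1/2$ and consider the two instances
$$\mu_0(x)=\mu_1(x)=\tfrac12\pm\tfrac\lambda2\big(x_1-\tfrac12\big).$$
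Both satisfy Assumptions A–E and both sequential assumptions. Their effects are $\pm(1-\frac1{2N})\lambda h/4$.

The datasets can be coupled to agree unless $x^+$ occurs in $\mathcal D_{train}$, which has probability at most $1/2$. Taking the larger of this gap and the gap from Proposition 2 proves the lower bound. $\square$

This last example has weak overlap. With a density lower bound, outcomes can reduce the slope error, as in Proposition 4.

## Appendix C. Estimation Proofs

We use the Kolmogorov–Tikhomirov bound: for $0<a\le1$, the class $\mathcal H$ has an $a$-net in the supremum norm with at most $\exp(Ca^{-d/\beta})$ elements (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $\psi_t$ is 1-Lipschitz, the same bound holds, with a larger $C$, for
$$\mathcal G_t=\{(x,x')\mapsto\psi_t(v(x')-u(x)):u,v\in\mathcal H\}.$$
Let $P_m$ be the empirical law of the first $m$ untreated pairs $W_1,\dots,W_m$.

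**Lemma 1.** For every $P$ and every $t\in(0,2]$,
$$\mathbb E\sup_{\phi\in\mathcal G_t}\big(P\phi^2-3P_m\phi^2\big)\le Cr_N(t)^2.$$

*Proof.* We use offset symmetrization (Liang et al., 2015), followed by chaining. Let $P_m'$ be an independent copy of $P_m$, and let $\epsilon_j$ be independent random signs. By Jensen's inequality and random exchange of the two samples, the left side is at most
$$\mathbb E\sup_\phi\big[2(P_m'-P_m)\phi^2-(P_m'+P_m)\phi^2\big]\le2\,\mathbb E\sup_\phi\frac1m\sum_{j=1}^m(2\epsilon_j-1)\phi(W_j)^2.\tag{11}$$

Put $a_k=t2^{-k}$ and $\phi_0=0$. For $k\ge1$, choose a net element $g$ within $a_k$ of $\phi$ and set $\phi_k=\operatorname{sign}(g)(|g|-a_k)_+$. Then $|\phi_k|\le|\phi|$ and $\|\phi-\phi_k\|_\infty\le2a_k$ for all $k\ge0$. Consequently,
$$|\phi_k^2-\phi_{k-1}^2|\le12a_k|\phi|,\qquad|\phi^2-\phi_K^2|\le4a_K|\phi|.$$

Condition on the sample. As $\phi$ varies, the vector $\big((\phi_k^2-\phi_{k-1}^2)(W_j)\big)_{j\le m}$ takes at most $\exp(Ca_k^{-d/\beta})$ values. Let $G_k$ be the maximum of $|\langle\epsilon,y\rangle|/|y|_2$ over these values $y$, with $0/0=0$. Hoeffding's inequality and a union bound give $\mathbb EG_k^2\le Ca_k^{-d/\beta}$.

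Telescoping shows that, simultaneously for all $\phi$,
$$\frac1m\sum_j\epsilon_j\phi(W_j)^2\le\Gamma\sqrt{P_m\phi^2},\qquad\Gamma=4a_K+\frac{12}{\sqrt m}\sum_{k=1}^Ka_kG_k.$$
Since $2\Gamma x-x^2\le\Gamma^2$, expression (11) is at most $2\mathbb E\Gamma^2$. Minkowski's inequality and $m\ge N/3$ give
$$(\mathbb E\Gamma^2)^{1/2}\le C\Big(a_K+N^{-1/2}\sum_{k=1}^Ka_k^{1-d/(2\beta)}\Big).$$

If $\beta>d/2$, let $K\to\infty$ and sum the geometric series. Otherwise take the least $K\ge0$ with $a_K\le N^{-\beta/d}$. For $\beta<d/2$, a nonempty sum is bounded by a constant times its last term, and then $a_K>N^{-\beta/d}/2$. For $\beta=d/2$, the sum equals $K\le C\log(2+t\sqrt N)$. Each case gives $Cr_N(t)$. $\square$

**Proof of Proposition 3.** Condition on the sample used in (5), and let $\mathbb E'$ denote expectation over an independent triple from Assumption D. For $a\in\{0,1\}$ put
$$Z^a=\hat v(X^a)-\hat u(X),\qquad\sigma_a^2=\mathbb E'\psi_t(Z^a)^2.$$

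Because $(\mu_0,\mu_1)$ is feasible in (5), the empirical mean square of the clipped contrast is at most $P_m(\mu_1(X')-\mu_0(X))^2$. The latter has expectation at most $s^2$. Lemma 1 therefore gives $\mathbb E\sigma_0^2\le3s^2+Cr_N(t)^2$. Also $|Z^1-Z^0|\le\sqrt d\,|X^1-X^0|$, so $\sigma_1\le\sigma_0+\sqrt d\,h$. Hence
$$\mathbb E(\sigma_0+\sigma_1)\le C\big(s+h+r_N(t)\big).\tag{12}$$

We bound three sources of error.

*Model error.* By (4) and $\operatorname{Lip}(\hat v-\mu_1)\le2\lambda$,
$$|\mathbb E'(Z^1-Z^0)-\tau|\le2\lambda h.$$

*Clipping error.* There is none if $t=2$. Otherwise, note that $z-\psi_t(z)$ is 1-Lipschitz and vanishes on $[-t,t]$, and that $\Pr'(|Z^a|>t)\le\sigma_a^2/t^2$. By Cauchy–Schwarz, clipping changes $\mathbb E'(Z^1-Z^0)$ by at most
$$\mathbb E'\big[|Z^1-Z^0|\,\mathbf 1\{\max_a|Z^a|>t\}\big]\le\sqrt d\,h\,(\sigma_0+\sigma_1)/t.$$

*Sampling error.* The conditional mean of $\hat\tau_t$ is $\mathbb E'[\psi_t(Z^1)-\psi_t(Z^0)]$. Its conditional variance is at most $\sigma_1^2/n+\sigma_0^2/(N-m)$, and $N-m\ge n/2$.

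Add the three errors, take expectations and apply (12). $\square$

**Proof of Proposition 4.** The instances with $p=1/2$ in Appendix B.2 have follow-up density at least $2/3$. Necessity thus follows from (10).

For sufficiency, fix $\lambda\in(0,1]$. Since $\beta>1$, the Arzelà–Ascoli theorem makes $\mathcal H$ compact in $C^1(\Omega)$. There is therefore $\delta>0$ such that $f,g\in\mathcal H$ and $\int(f-g)^2\le\delta$ imply $\operatorname{Lip}(f-g)\le\lambda$.

Fit $\tilde\mu\in\mathcal H$ by least squares of $Y$ on $X'$, using half of $\mathcal D_{train}$. Finite supremum-norm nets and Hoeffding's inequality show that its excess risk tends to zero in probability, uniformly in $P$. The excess risk is at least $\frac12\int(\tilde\mu-\mu_1)^2$. Assumption E thus holds with probability tending to one uniformly.

Apply Proposition 3 to the other $N'=\lceil N/2\rceil$ untreated patients and $n'=\lceil n/2\rceil$ treated patients, with $t=\min\{2,h\sqrt{n'}\}$. Project the result onto $[-\sqrt d\,h,\sqrt d\,h]$. By (4), projection cannot increase the error. It also limits the contribution of the event where Assumption E fails to $o(h)$.

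Put $x=h\sqrt n\,N^{\beta/d}$, which tends to infinity. In the three smoothness regimes, $r_N(h\sqrt n)/(h\sqrt n)$ equals $1/x$, $\log(2+x)/x$ and $x^{-d/(2\beta)}$, respectively. Each tends to zero, as do $s/(h\sqrt n)$ and $n^{-1/2}$. Halving the sample sizes changes only constants. The limit superior of the worst-case error divided by $h$ is therefore at most $2\lambda$. Since $\lambda$ was arbitrary, the minimax error is $o(h)$. $\square$

## Appendix D. Proof for the Plain Average

**Proof of Proposition 5.** For the first claim, $\hat\tau_2$ is plain, since the untreated average in (6) can be added to $\hat u$. When $\beta<d/2$, the quantity $r_N(t)$ does not depend on $t$. By Proposition 3, either $\hat\tau_2$ or the plain estimator zero attains (3).

For the second claim, put $p=1/(2N)$ and $\delta=h/2$. For each $a\in[0,1]$, define an untreated law with two types of patient:

- With probability $1-p$ the patient is *common*, and $X=X'=Ue_1$ with $U$ uniform on $[0,1]$.
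- With probability $p$ the patient is *rare*, and $X=e_2$, $X'=ae_1$.

Let $Y$ be Bernoulli with mean $\mu_1(X')$, where $\mu_1(x)=\tilde\mu(x)=(1+x_1)/4$. We may take $\mu_0(x)=(1+x_1+ax_2)/4\in\mathcal H$. Both sequential assumptions hold.

In instance $a$, the treatment does nothing and $\tau=0$. In one further instance, denoted $*$, the untreated law is that of $a=0$. Its treatment moves each common patient with $U\le1-\delta$ to $(U+\delta)e_1$. All these instances satisfy Assumptions A–E with $s=\lambda=0$, and
$$\tau_*=(1-p)(1-\delta)\delta/4\ge ch.$$

Let a plain estimator have worst-case error $\varepsilon$. Write $T_a$ and $T_*$ for its conditional means given $(u,v)$ in the respective instances, and abbreviate $v(ae_1)$ to $v(a)$. Directly from the definitions,
$$T_{a+1-\delta}-T_a=p\,[v(a+1-\delta)-v(a)]\qquad(0\le a\le\delta),$$
and
$$T_*-T_0=(1-p)\int_0^{1-\delta}[v(a+\delta)-v(a)]\,da=(1-p)\int_0^\delta[v(a+1-\delta)-v(a)]\,da.$$
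Every pair $(u,v)$ therefore satisfies
$$T_*-T_0=\frac{1-p}p\int_0^\delta(T_{a+1-\delta}-T_a)\,da.\tag{13}$$

Let $B$ be the event that $\mathcal D_{train}$ contains no rare patient. It has probability at least $1/2$. Conditional on $B$, the law of $(u,v)$ is the same in every instance. Jensen's inequality gives
$$\mathbb E[\,|T_a|\mid B\,]\le2\varepsilon\quad\text{for all }a,\qquad\mathbb E[\,|T_*-\tau_*|\mid B\,]\le2\varepsilon.$$
Substituting these bounds into (13) yields
$$\tau_*\le4\varepsilon+4\varepsilon\delta/p=4\varepsilon(1+Nh).$$
Hence $\varepsilon\ge ch/(1+Nh)\ge c\min\{h,1/N\}$. $\square$
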